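\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hol}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Inference on Conditional Moment Inequalities\\ without Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that, in conditional moment inequality models with a linear index, smoothness can replace the constraint qualifications that are used to obtain uniform rates of convergence to the identified set. The main result extends Hoffman's error bound from finitely many linear inequalities to a continuum indexed by polytopes. The bound is uniform over smooth right hand sides and asks only that a solution exist. It yields a uniform rate for a weighted Kolmogorov-Smirnov confidence region with finite sample coverage. In interval regression with $d$ continuous regressors and two derivatives, the rate is $n^{-2^{-d}/(d+2)}$, and no region whose coverage is robust to nonsmoothness does better. Estimators that know the smoothness also pay the factor $2^{-d}$ in the exponent. The conditions are necessary as well: with an infinite semialgebraic support and at most two derivatives, the identified set of the interval regression model is uniformly consistently estimable if and only if the smoothness index exceeds one and the support is a finite union of polytopes.
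\end{abstract}

\section{Introduction}

This paper obtains uniform rates of convergence for confidence regions in conditional moment inequality models without restricting the geometry of the identified set, and shows that these rates cannot be improved. The object of interest is
\begin{align*}
\Theta_0(P)=\{\theta\in\Theta \mid E_P[m(W_i,\theta)|X_i]\ge 0\text{ a.s.}\}.
\end{align*}
One would like a region $\mathcal{C}_n$ that contains this set with probability $1-\alpha$ and is close to it in the Hausdorff distance $d_H$, with both properties holding uniformly in $P$.

A test can only reject parameter values that violate the inequalities by a detectable amount. To conclude that $\mathcal{C}_n$ is close to $\Theta_0(P)$, one must know that a value with a small violation is near the identified set. This step is usually assumed. \citet{cht} impose a polynomial minorant condition, and \citet{kms} relate this and similar assumptions to the constraint qualifications of optimization theory. For conditional inequalities, \citet{arm11} assumes uniform identification together with a condition on the angle at which the inequalities bind. His leading example is the interval regression model of \citet{mt},
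\begin{align}\label{intreg}
E_P(W_i^L|X_i)\le (1,X_i')\theta\le E_P(W_i^H|X_i).
\end{align}
He verifies the angle condition when there is one regressor and the two bounds stay apart, shows that it can fail when they touch, and leaves the case of several regressors open. The trouble arises where the model is most informative, namely when some combination of the parameters is point identified or nearly so. To my knowledge, it has not been known whether the identified set in (\ref{intreg}) can be estimated uniformly over a smoothness class at all.

I consider models in which each moment is monotone in an index that is linear in $\theta$. The restrictions then take the form $A_j(x)'\theta\le b_j(x)$, with $A_j$ known and $b_j$ unknown. Mean and quantile regression with interval or missing outcomes are of this form. Let $b_j$ have H\"older smoothness $\beta\in(1,2]$, and put
\begin{align*}
\gamma=1-1/\beta .
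\end{align*}
There are three sets of results.

First, no constraint qualification is needed if the regressors range over finitely many polytopes, such as a rectangle for each value of the discrete regressors. If $v(\theta)$ is the largest violation of the restrictions at $\theta$, then
\begin{align}\label{introbound}
\dist(\theta,\Theta_0(P))\le C\,v(\theta)^{\gamma^\kappa}
\end{align}
whenever the identified set is nonempty. Here $\kappa$ is the number of directions in which the $A_j$ vary continuously, and $C$ is the same for all $P$ in the smoothness class. The polynomial minorant condition thus becomes a theorem. I use (\ref{introbound}) to derive the rate of a weighted Kolmogorov-Smirnov (KS) region that has finite sample coverage and does not depend on $\beta$.

Second, the rates are sharp. For (\ref{intreg}) on any polytope of dimension $d$, the optimal rate is $n^{-e}$, with $e$ as follows.
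\begin{center}
\begin{tabular}{l|cc}
 & bounds may touch & bounds stay apart\\\hline
regions that are valid without smoothness & $\gamma^d/(d+2)$ & $\gamma^{d-1}/(d+2)$\\
all estimators (up to a power of $\log n$) & $\gamma^d\beta/(2\beta+d)$ & $\gamma^{d-1}\beta/(2\beta+d)$
\end{tabular}
\end{center}
The KS region attains the first row with no logarithmic loss. The factor $\gamma^d$ is a second curse of dimensionality, and it is much more severe than the usual one.

Third, the conditions behind (\ref{introbound}) are the right ones. Among semialgebraic supports and for $\beta\le 2$, I characterize the cases in which the identified set in (\ref{intreg}) can be estimated uniformly. For example, with bounded second derivatives it can be done on a square and cannot be done on a disc. With Lipschitz bounds it cannot be done even on an interval.

The statistic used here builds on \citet{as13} and, more directly, on the variance weighted statistics of \citet{arm11}, \citet{ac16} and \citet{chet}. Letting the critical value depend on the instrument follows \citet{ds}. \citet{clr} take an approach based on nonparametric estimates of the conditional mean. Efficiency results in this literature, including those of \citet{arm18}, either measure alternatives by the size of the violation or impose conditions that tie the violation to the distance from the identified set. With finitely many linear inequalities and known coefficients, as in \citet{arp}, that link is supplied by the theorem of \citet{hoffman}; see \citet{ks} for a recent use. With estimated coefficients, \citet{voronin} shows that uniformly consistent estimation is impossible without further conditions.

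In optimization, \citet{ccp} give a formula for the Hoffman constant of a continuum of linear inequalities, but the constant can be infinite. H\"older error bounds without constraint qualifications are known for linear matrix inequalities \citep{sturm}, other conic systems \citep{lourenco} and polynomial systems \citep{lmnp}. Their constants depend on the particular system, whereas the statistical problem requires one constant for an infinite dimensional class of right hand sides. My proof adapts the idea of facial reduction \citep{bw}, and exponents of the form $2^{-d}$ are familiar from Sturm's work. The idea that differentiability can substitute for a nondegeneracy condition appears in Chebyshev approximation \citep{collatz,kroo}.

Section \ref{setup} sets up the model and explains the rates in an example. Section \ref{coverage} treats coverage. Section \ref{rates} gives the error bound and the rate of convergence, and Section \ref{apps} applies them. Section \ref{lower} contains the lower bounds and the characterization, and Section \ref{concl} concludes. Proofs are in the appendix.

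A polytope is the convex hull of finitely many points and may have any dimension. I write $t_+=t\vee 0$, $\|t\|_-=\|t\wedge 0\|$ and $q_\theta(x)=(1,x')\theta$. For $1<\beta\le 2$, $\Hol(\beta,\Lambda)$ consists of functions $f$ on Euclidean space with $|f|\le\Lambda$, $\|\nabla f\|\le\Lambda$ and
\begin{align}\label{holder}
\|\nabla f(x)-\nabla f(y)\|\le\Lambda\|x-y\|^{\beta-1},
\end{align}
along with their restrictions to subsets. For $\beta\le1$, the conditions are $|f|\le\Lambda$ and $|f(x)-f(y)|\le\Lambda\|x-y\|^\beta$. The positive constants $c$ and $C$ may change from line to line and never depend on $n$, $P$ or $\theta$.

\section{Setup and Overview of Results}\label{setup}

The data $(X_i,W_i)$, $i=1,\ldots,n$, are iid from $P$, and $W_i$ includes $X_i\in\R^{d_X}$. The first assumption describes the model.

\begin{assumption}\label{model}
(i) $\Theta\subseteq\R^p$ is a polytope. $X_i$ takes values in the union $\mathcal{X}$ of finitely many known polytopes, called cells.
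(ii) For $j=1,\ldots,d_Y$, $m_j(W_i,\theta)=\rho_j(W_i,A_j(X_i)'\theta)$. The function $A_j:\mathcal{X}\to\R^p$ is affine on each cell. The function $\rho_j$ is measurable, takes values in $[-1,1]$, and is nonincreasing and left continuous in its second argument.
\end{assumption}

Two dimensions enter the rates. One is $d$, the largest dimension of a cell. The other is
\begin{align*}
\kappa=\dim\spn\{A_j(x)-A_j(y)\mid j\le d_Y,\ x\text{ and }y\text{ in a common cell}\}.
\end{align*}
In a linear regression with $d$ continuous regressors and any number of discrete ones, $\kappa=d$.

The second assumption describes the class $\mathcal{P}$ over which the rates are uniform. It is not needed for coverage.

\begin{assumption}\label{class}
For fixed $\beta\in(1,2]$ and $\Lambda,\eta>0$, each $P\in\mathcal{P}$ satisfies the following.
(i) $\Theta_0(P)$ is nonempty.
(ii) For each cell $K$ and Borel set $G\subseteq K$, $P(X_i\in G)\ge\eta\,\nu_K(G)$, where $\nu_K$ is the uniform distribution on $K$.
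(iii) There are functions $b_j$ on $\mathcal{X}$, whose restrictions to the cells are in $\Hol(\beta,\Lambda)$, such that, for each $0<t\le\eta$, almost surely
\begin{align*}
E_P[\rho_j(W_i,b_j(X_i))|X_i]\ge0
\quad\text{and}\quad
E_P[\rho_j(W_i,b_j(X_i)+t)|X_i]\le-\eta t .
\end{align*}
\end{assumption}

Define the slack and the largest violation by
\begin{align*}
r_j(\theta,x)=b_j(x)-A_j(x)'\theta,\qquad
v(\theta)=\max_j\max_{x\in\mathcal{X}}\,[-r_j(\theta,x)]_+ ,
\end{align*}
with dependence on $P$ suppressed. By parts (ii) and (iii), $\Theta_0(P)=\{\theta\in\Theta\mid v(\theta)=0\}$. Nothing is assumed about the interior of this set, about where the inequalities bind, or about the gradients of the binding inequalities.

For a set $G$, let $N(G)=\sum_iI(X_i\in G)$. For a class $\mathcal{A}$ of sets, define
\begin{align*}
T_n(\theta,\mathcal{A})=\max_j\sup_{G\in\mathcal{A}}
\frac{\left[-\sum_{i=1}^nm_j(W_i,\theta)I(X_i\in G)\right]_+}{\sqrt{N(G)}},
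\end{align*}
where $0/0=0$. This KS statistic divides each moment by a bound on its conditional standard deviation. I use two classes. The first, $\mathcal{G}$, contains all simplices in $\R^{d_X}$, of any dimension. The second, $\mathcal{G}_n^*$, contains the corner sets $z+h_n(K-z)$, where $K$ is a cell, $z$ is a vertex of $K$ and $h_n=n^{-1/(d+2)}$. Let $J$ be the number of pairs $(K,z)$, let $V=(d_X+1)(d_X+2)$, and put
\begin{align*}
c_n(\alpha)=\sqrt{2\log[2d_Y(n+1)^V/\alpha]},\qquad
c^*(\alpha)=\sqrt{2\log(2d_YJ/\alpha)}.
\end{align*}
The confidence region is
\begin{align*}
\mathcal{C}_n=\{\theta\in\Theta\mid T_n(\theta,\mathcal{G})\le c_n(\alpha)\text{ and }T_n(\theta,\mathcal{G}_n^*)\le c^*(\alpha)\}.
\end{align*}

\subsection{Intuition for the Rates}\label{intuition}

Consider (\ref{intreg}) on $[0,1]^2$, with $q_\theta(x)=\theta_1+\theta_2x_1+\theta_3x_2$ and
\begin{align*}
E_P(W_i^H|X_i=x)=(x_1+x_2)[(1-x_1)^2+x_2^2],\qquad
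E_P(W_i^L|X_i=x)=-x_1^2-x_2 .
\end{align*}
The identified set is found in three steps. The bounds meet at the origin, so $\theta_1=0$. Given this, the lower bound near the origin forces $\theta_2\ge0$ and the upper bound at $(1,0)$ forces $\theta_2\le0$. Given $\theta_1=\theta_2=0$, the upper bound near $(1,0)$ forces $\theta_3\le0$.

Now let $\theta_1=a>0$, which violates the upper bound in a corner with area of order $a^2$. This opens a gap of size $a$ above the lower bound at the origin, and a parabola then leaves room for the slope $\theta_2=-a^{1/2}$. That slope opens a gap of order $a^{1/2}$ at $(1,0)$, which leaves room for $\theta_3$ of order $a^{1/4}$. The original violation cannot be detected unless $na^4$ is large, so values of $\theta_3$ of order $n^{-1/16}$ cannot be rejected. Each further regressor can add a link to this chain.

The error bound says that nothing worse can happen. Let $\theta_0$ be the point of the identified set closest to $\theta$. The midpoint of $\theta_0$ and $\theta$ must violate some inequality. At the point $x$ of its largest violation, the slacks of $\theta_0$ and $\theta$ are both nearly at their minima, so by smoothness both are nearly flat along the face of the cell that contains $x$. Their difference is affine, and it is therefore small on the whole face, including its vertices. Thus, although $x$ ranges over a continuum, one learns that $\theta-\theta_0$ is nearly orthogonal to one of finitely many subspaces. Removing that component and repeating the argument gives (\ref{introbound}).

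\section{Finite Sample Coverage}\label{coverage}

Monotonicity in the index provides a single random variable that lies below $m_j(W_i,\theta)$ for every $\theta\in\Theta_0(P)$ and still has a nonnegative conditional mean. The critical values therefore need no adjustment for the size of the identified set.

\begin{theorem}\label{covthm}
Under Assumption \ref{model}, $P(\Theta_0(P)\subseteq\mathcal{C}_n)\ge1-\alpha$ for every $P$ and every $n$.
\end{theorem}

\section{Error Bounds and Rates of Convergence}\label{rates}

\subsection{An Error Bound for a Continuum of Inequalities}

The main result is deterministic. Let $\iota$ range over a finite set. For each $\iota$, let $K_\iota$ be a polytope and let $A_\iota:K_\iota\to\R^p$ be affine. Given functions $b_\iota$, define
\begin{align*}
S&=\{\theta\in\R^p\mid A_\iota(x)'\theta\le b_\iota(x)\text{ for all }\iota\text{ and }x\in K_\iota\},\\
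v(\theta)&=\max_\iota\max_{x\in K_\iota}\,[A_\iota(x)'\theta-b_\iota(x)]_+ .
\end{align*}
Let $D$ be the span of all differences $A_\iota(x)-A_\iota(y)$ with $x,y\in K_\iota$, and let $\kappa=\dim D$.

\begin{theorem}\label{ebthm}
Let $1<\beta\le2$. There is a constant $C$, depending only on $\beta$ and the pairs $(K_\iota,A_\iota)$, with the following property. If each $b_\iota$ satisfies (\ref{holder}) for some $\Lambda>0$ and $S$ is nonempty, then
\begin{align*}
\dist(\theta,S)\le C\max\left\{v(\theta),\ \Lambda^{1-\gamma^\kappa}v(\theta)^{\gamma^\kappa}\right\}
\quad\text{for all }\theta\in\R^p .
\end{align*}
\end{theorem}

When every $K_\iota$ is a point, $\kappa=0$ and this is Hoffman's theorem. As in that theorem, the constant does not depend on the right hand side. Section \ref{lower} shows that the exponent is sharp for every $\kappa$.

\begin{corollary}\label{cor}
Suppose that Assumptions \ref{model} and \ref{class} hold.
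\begin{itemize}
\item[(i)] For all $P\in\mathcal{P}$ and $\theta\in\Theta$, (\ref{introbound}) holds and
\begin{align*}
E_P\big\|E_P[m(W_i,\theta)|X_i]\big\|_-^2\ge c\,\dist(\theta,\Theta_0(P))^{(d+2)/\gamma^\kappa}.
\end{align*}
\item[(ii)] For any $b=(b_j)$ with restrictions to the cells in $\Hol(\beta,\Lambda)$, let $\Theta^*(b)$ be the set of minimizers of $v$ over $\Theta$. For any two such $b$ and $\tilde b$,
$d_H(\Theta^*(b),\Theta^*(\tilde b))\le C\|b-\tilde b\|_\infty^{\gamma^\kappa}$.
\end{itemize}
\end{corollary}

Part (i) is a polynomial minorant condition for the criterion function of \citet{mt}. Part (ii) does not require the inequalities to have a solution, so it also applies to minimally relaxed identified sets of the kind studied by \citet{ak}.

\subsection{Rate of Convergence of the KS Region}

\begin{theorem}\label{ratethm}
Suppose that Assumptions \ref{model} and \ref{class} hold. For each $\varepsilon\in(0,1)$ there is a $B$ such that
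\begin{align*}
&\liminf_{n\to\infty}\inf_{P\in\mathcal{P}}
P\left(v(\theta)\le Bn^{-1/(d+2)}\text{ for all }\theta\in\mathcal{C}_n\right)\ge1-\varepsilon,\\
&\liminf_{n\to\infty}\inf_{P\in\mathcal{P}}
P\left(d_H(\mathcal{C}_n,\Theta_0(P))\le Bn^{-\gamma^\kappa/(d+2)}\right)\ge1-\alpha-\varepsilon .
\end{align*}
\end{theorem}

There is no logarithm because the violations that are hardest to detect occur at vertices, which are finite in number. A violation that peaks anywhere else is flat in some direction, and a long thin simplex detects it with room to spare.

The first display does not use the error bound, so the same region does better when the geometry is favorable. If some $\bar\theta\in\Theta$ has slack at least $\sigma>0$ in every inequality, moving from $\theta$ toward $\bar\theta$ gives $\dist(\theta,\Theta_0(P))\le\operatorname{diam}(\Theta)v(\theta)/\sigma$. The factor $\gamma^\kappa$ then disappears.

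\section{Applications}\label{apps}

\subsection{Interval Regression with Several Regressors}\label{intsec}

Write $b^H$ and $b^L$ for the conditional means in (\ref{intreg}). The model has $A_1(x)=(1,x')'=-A_2(x)$, $b_1=b^H$ and $b_2=-b^L$. With bounded outcomes, take $\rho_1=(W_i^H-t)/M$ and $\rho_2=(-W_i^L-t)/M$, truncated to $[-1,1]$. For large $M$ the truncation has no effect at the values of $t$ that matter, and the inequalities in Assumption \ref{class}(iii) hold when $\eta\le1/M$. Theorem \ref{ratethm} then applies with $\kappa=d$.

For the sharp results, let $\mathcal{X}$ be a single polytope $K$ of dimension $d=d_X\ge1$, and let $-2\le W_i^L\le W_i^H\le2$. Take $\Theta=\{\theta\mid|q_\theta|\le2\text{ on }K\}$, which adds no restriction to (\ref{intreg}), and take $M=5$. Fix $\beta\in(1,2]$, $\Lambda>0$ and $0<\eta\le1/5$. For $\delta\ge0$, let $\mathcal{P}_\delta$ contain all such distributions that satisfy Assumption \ref{class} and have $b^H-b^L\ge\delta$ on $K$. Put
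\begin{align*}
\kappa_0=d,\qquad \kappa_\delta=d-1\quad\text{for }\delta>0 .
\end{align*}

\begin{theorem}\label{intthm}
For $P\in\mathcal{P}_\delta$ and $\theta\in\Theta$, $\dist(\theta,\Theta_0(P))\le Cv(\theta)^{\gamma^{\kappa_\delta}}$. Theorem \ref{ratethm} holds over $\mathcal{P}_\delta$ with $\kappa_\delta$ in place of $\kappa$.
\end{theorem}

Keeping the bounds apart removes one link of the chain. With one regressor no link remains, which explains the result of \citet[Theorem 5.2]{arm11}. Theorem \ref{lbthm} shows that with $d$ regressors the other $d-1$ links do remain.

Long chains require the inequalities to bind at the boundary of the support. Suppose instead that the support is any compact set, and that each element of $\Theta_0(P)$ has slack at least $\sigma\le1$ within distance $\sigma$ of its boundary. This is a uniform version of Assumption 5.2(ii) in \citet{arm11}. Then $\dist(\theta,\Theta_0(P))\le Cv(\theta)^\gamma$ for $0<v(\theta)\le\sigma$, in every dimension. Indeed, let $\theta_0$ be the projection of $\theta$ on $\Theta_0(P)$. Their midpoint has its largest violation at a point $x$ where the slack of $\theta_0$ is below $v(\theta)$, so a cube of fixed size centered at $x$ lies in the support. Lemma \ref{midlem} bounds $|q_{\theta-\theta_0}|$ by $Cv(\theta)^\gamma$ on this cube.

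\subsection{Interval Quantile Regression}

If the conditional $\tau$th quantile of the latent outcome is $q_\theta(X_i)$, keep $A_1$ and $A_2$ as above and set $\rho_1=\tau-I(W_i^H<t)$ and $\rho_2=I(W_i^L\le-t)-\tau$. Now $b_1$ and $-b_2$ are the conditional $\tau$th quantiles of $W_i^H$ and $W_i^L$. Assumption \ref{class}(iii) holds if these quantiles are smooth and each outcome has a conditional density of at least $\eta$ within $\eta$ of its quantile. The outcomes may be infinite with positive probability, so missing data are allowed. The rate is again $n^{-\gamma^d/(d+2)}$.

In both models, Assumption \ref{model} also allows linear splines, interactions with discrete regressors and sign restrictions on $\theta$. The first two may raise $\kappa$.

\section{Lower Bounds for Other Estimators}\label{lower}

This section concerns the mean regression model (\ref{intreg}). The first two results use the classes $\mathcal{P}_\delta$ of Section \ref{intsec}. In both, $\delta$ is either zero or a sufficiently small positive number.

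\subsection{Regions with Robust Coverage}

Let $\mathcal{Q}$ contain the distributions with $X_i$ uniform on $K$, $-2\le W_i^L\le W_i^H\le2$ and $b^L,b^H\in\Hol(1,\Lambda)$. Consider any regions $\mathcal{D}_n$ such that
\begin{align}\label{im}
\liminf_{n\to\infty}\inf_{P\in\mathcal{Q}}\inf_{\theta\in\Theta_0(P)}P(\theta\in\mathcal{D}_n)\ge1-\alpha .
\end{align}
This asks for less than Theorem \ref{covthm} delivers. Coverage is asymptotic, is required only for Lipschitz bounds, and is for points in the sense of \citet{im}.

\begin{theorem}\label{lbthm}
There is a $P_0\in\mathcal{P}_\delta$ with $\Theta_0(P_0)=\{0\}$ and the following property. For each $\varepsilon>0$ there is a $c>0$ such that all regions satisfying (\ref{im}) have
\begin{align*}
\liminf_{n\to\infty}P_0\left(d_H(\mathcal{D}_n,\Theta_0(P_0))\ge c\,n^{-\gamma^{\kappa_\delta}/(d+2)}\right)\ge1-\alpha-\varepsilon .
\end{align*}
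When $\beta=2$, the conditional means under $P_0$ are polynomials.
\end{theorem}

Thus $\mathcal{C}_n$ has the optimal rate for all $\beta\in(1,2]$ at once, whether or not the bounds stay apart. The distribution $P_0$ does not change with $n$, so the bound applies even to a region designed for $P_0$. By the last sentence of the theorem, further derivatives cannot improve the rate.

\subsection{Estimators that Use the Smoothness}

If $\beta$ and $\Lambda$ are known, one can use a construction of the type introduced by \citet{nem}. Let $\tilde{\mathcal{C}}_n$ contain each $\theta\in\Theta$ for which there are $f^L,f^H\in\Hol(\beta,\Lambda)$ with $f^L\le q_\theta\le f^H$ on $K$ and
\begin{align}\label{resid}
\Big|\sum_{i=1}^n[W_i^k-f^k(X_i)]I(X_i\in G)\Big|\le2c_n(\alpha)\sqrt{N(G)}
\quad\text{for all }G\in\mathcal{G},\ k\in\{L,H\}.
\end{align}

\begin{theorem}\label{mmthm}
Let $e=\gamma^{\kappa_\delta}\beta/(2\beta+d)$. There are constants $B$ and $c>0$ such that
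\begin{align*}
&\liminf_{n\to\infty}\inf_{P\in\mathcal{P}_\delta}
P\left(\Theta_0(P)\subseteq\tilde{\mathcal{C}}_n,\ d_H(\tilde{\mathcal{C}}_n,\Theta_0(P))\le B[(\log n)/n]^e\right)\ge1-\alpha,\\
&\liminf_{n\to\infty}\inf_{\hat\Theta_n}\sup_{P\in\mathcal{P}_\delta}
P\left(d_H(\hat\Theta_n,\Theta_0(P))\ge c\,n^{-e}\right)\ge1/3,
\end{align*}
where $\hat\Theta_n$ ranges over all set estimators.
\end{theorem}

For $d=1$, $\beta=2$ and $\delta=0$, $e=1/5$. This is the exponent that \citet[Section A.3]{arm11} finds for his estimator in an example, and the theorem shows that no estimator avoids it.

\subsection{When Uniform Estimation Is Possible}

Let $\mu$ be a distribution with compact support $\mathcal{X}\subseteq\R^{d_X}$. Suppose that $\mathcal{X}$ is semialgebraic, that is, a finite union of sets defined by finitely many polynomial equalities and inequalities. This allows curved boundaries, and it allows some regressors to be polynomials in the others. Let $\Theta$ be a polytope with the origin in its interior. Let $\mathcal{P}(\mu,\beta)$ contain the distributions with $X_i\sim\mu$, $-2\le W_i^L\le W_i^H\le2$, $b^L,b^H\in\Hol(\beta,\Lambda)$ and a nonempty identified set.

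\begin{theorem}\label{iffthm}
Let $0<\beta\le2$. A set estimator that is consistent in $d_H$ uniformly over $\mathcal{P}(\mu,\beta)$ exists if and only if either (a) $\mathcal{X}$ is finite, or (b) $\beta>1$ and $\mathcal{X}$ is a finite union of polytopes. In all other cases there is a $c>0$ such that, for every $n$ and every estimator,
\begin{align*}
\sup_{P\in\mathcal{P}(\mu,\beta)}P\left(d_H(\hat\Theta_n,\Theta_0(P))\ge c\right)\ge1/2 .
\end{align*}
\end{theorem}

Outside of (a) and (b), the identified set is a discontinuous function of $P$, and an additional assumption cannot be avoided. Two examples show that some natural remedies are not enough. In both, $x\in[-1,1]^2$ and $\lambda>0$ is small.

Keeping the bounds apart does not rescue the Lipschitz case. Take $b^H(x)=\lambda\min_\pm\|x-(\pm1,0)\|$ and $b^L(x)=-\lambda\|x-(0,\varepsilon)\|$. For $\varepsilon>0$, each $\theta$ in the identified set has $q_\theta(0,0)\le0\le q_\theta(0,\varepsilon)$, so the coefficient on $x_2$ is nonnegative. At $\varepsilon=0$, the function $-\lambda x_2$ lies between the bounds.

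Extra smoothness does not rescue every curved design. Take the regressors $(x_1,x_1^2,x_2)$ and $b^H=-b^L=\lambda(x_1-\varepsilon x_2^2)^2$. The identified set is $\{0\}$ for $\varepsilon>0$, while $\lambda x_1^2$ lies between the bounds at $\varepsilon=0$.

\section{Conclusion}\label{concl}

In index models with polyhedral support, smoothness of the bounds implies that parameter values with a small violation are uniformly close to the identified set. Rates of convergence then need no assumption on the shape of that set. The price is an exponent that shrinks geometrically with the number of continuous regressors, and in interval regression every procedure pays it in the worst case.

Two questions remain open. The bounds in Theorem \ref{mmthm} differ by a power of $\log n$, and Theorem \ref{iffthm} does not say which curved supports allow uniform estimation when $\beta>2$.

\appendix
\section{Appendix}

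Section \ref{ebapp} proves two lemmas behind the error bound. Section \ref{lfapp} constructs the least favorable distributions, and Section \ref{curveapp} gives a lemma on curved supports. The results in the main text are proved in Section \ref{proofs}.

\subsection{Lemmas for the Error Bound}\label{ebapp}

For $\varepsilon\ge0$ and an integer $k\ge0$, let $\psi_k(\varepsilon)=\varepsilon\vee\varepsilon^{\gamma^k}$. This is nondecreasing in $k$ and $\varepsilon$. Also $\psi_k\circ\psi_l=\psi_{k+l}$, and $\psi_k(C\varepsilon)\le C\psi_k(\varepsilon)$ for $C\ge1$. Constants in this section depend only on $\beta$, $\Lambda$ and the pairs $(K_\iota,A_\iota)$.

The first lemma uses the fact that a nonnegative smooth function is flat where it is small \citep{glaeser}.

\begin{lemma}\label{midlem}
Let $K$ be a polytope, let $f$ satisfy (\ref{holder}), and let $q$ be affine, with $f\ge0$ and $f\ge q-\varepsilon$ on $K$. Suppose that $x$ minimizes $f-q/2$ over $K$ and that the minimum is negative. Let $F$ be the face of $K$ that has $x$ in its relative interior. Then $f(x)<\varepsilon$, $0<q(x)<2\varepsilon$, and $|q|\le C\psi_1(\varepsilon)$ on $F$.
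\end{lemma}

\begin{proof}
The first two claims follow from $0\vee[q(x)-\varepsilon]\le f(x)<q(x)/2$. Fix $z\in F$, and let $\Delta=q(z)-q(x)$ and $R=\operatorname{diam}K$. Since $x$ is in the relative interior of $F$, the first order condition gives $\nabla f(x)'(z-x)=\Delta/2$. For $0<t\le1$ and $y=x+t(z-x)$, (\ref{holder}) then gives
\begin{align*}
f(y)\le f(x)+t\Delta/2+\Lambda(tR)^\beta .
\end{align*}
Since $f(y)\ge0$ and $f(x)<\varepsilon$, we get $-t\Delta/2\le\varepsilon+\Lambda(tR)^\beta$. Since $f(y)\ge q(x)+t\Delta-\varepsilon$ and $f(x)<q(x)$, we get $t\Delta/2\le\varepsilon+\Lambda(tR)^\beta$. Taking $t=\varepsilon^{1/\beta}\wedge1$ gives $|\Delta|\le2(1+\Lambda R^\beta)\psi_1(\varepsilon)$.
\end{proof}

Let $\mathcal{E}$ be the finite set of vectors $A_\iota(z)$, where $z$ is a vertex of $K_\iota$. For $E\subseteq\mathcal{E}$, let $\Pi_E$ be the orthogonal projection on $\spn E$, and let $k(E)=\kappa-\dim(D\cap\spn E)$. For nonempty $E$, the map $u\mapsto\max_{a\in E}|a'u|$ is a norm on $\spn E$. Since there are finitely many sets $E$,
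\begin{align}\label{proj}
\|\Pi_Eu\|\le C\max_{a\in E}|a'u|\quad\text{for all }u\in\R^p .
\end{align}

\begin{lemma}\label{desclem}
In the setting of Theorem \ref{ebthm}, let $\theta_0\in S$ and $E\subseteq\mathcal{E}$. Suppose that $u$ is orthogonal to $E$ and that $v(\theta_0+u)\le\varepsilon$. Then there is a $u^*$ with $\theta_0+u^*/2\in S$ and $\|u-u^*\|\le C\psi_{k(E)}(\varepsilon)$.
\end{lemma}

\begin{proof}
The proof is by downward induction on $\dim\spn E$. If $\theta_0+u/2\in S$, take $u^*=u$. This covers the base case $\spn E=\R^p$, in which $u=0$.

Otherwise, for some $\iota$, the functions $f=b_\iota-A_\iota'\theta_0$ and $q=A_\iota'u$ satisfy the conditions of Lemma \ref{midlem} on $K_\iota$. Let $x$ and $F$ be as in that lemma. Form $E_1$ by adding to $E$ the vectors $A_\iota(z)$ for the vertices $z$ of $F$. Then $\spn E_1$ contains $A_\iota(F)$. It is strictly larger than $\spn E$, because $A_\iota(x)'u=q(x)>0$. Let $u_1=u-\Pi_{E_1}u$ and $\omega=\max_F|q|$. By (\ref{proj}) and the boundedness of the $A_\iota$,
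\begin{align*}
\|u-u_1\|\le C\omega,\qquad v(\theta_0+u_1)\le\varepsilon+C\omega .
\end{align*}
The induction hypothesis, applied to $E_1$ and $u_1$, gives a $u^*$ with $\theta_0+u^*/2\in S$ and
\begin{align}\label{step}
\|u-u^*\|\le C\omega+C\psi_{k(E_1)}(\varepsilon+C\omega).
\end{align}

If $q$ is constant on $F$, then $\omega<2\varepsilon$ and $k(E_1)\le k(E)$. If it is not, choose $z\in F$ with $q(z)\ne q(x)$. The vector $A_\iota(z)-A_\iota(x)$ lies in $D\cap\spn E_1$. It is not orthogonal to $u$, so it does not lie in $\spn E$. Hence $k(E_1)\le k(E)-1$, while $\omega\le C\psi_1(\varepsilon)$. In both cases the right side of (\ref{step}) is at most $C\psi_{k(E)}(\varepsilon)$. The induction has at most $p$ steps, so a single constant works.
\end{proof}

\subsection{Least Favorable Distributions}\label{lfapp}

\begin{lemma}\label{lflem}
Let $K$, $\beta$ and $\Lambda$ be as in Section \ref{intsec}, and let $\delta$ be zero or sufficiently small. There are $b^L,b^H\in\Hol(\beta,\Lambda/4)$ with $-1\le b^L\le0\le b^H\le1$ and $b^H-b^L\ge\delta$ on $K$, which are polynomials on $K$ if $\beta=2$, such that the following hold.
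\begin{itemize}
\item[(i)] The only affine function between $b^L$ and $b^H$ on $K$ is zero.
\item[(ii)] For all small $t>0$, there are a $\theta_t\in\Theta$ with $\|\theta_t\|\ge ct^{\gamma^{\kappa_\delta}}$ and functions $s_1\in\Hol(1,\Lambda/2)$ and $s_2\in\Hol(\beta,\Lambda/2)$ such that, for $l=1,2$,
\begin{align*}
|s_l|\le Ct\quad\text{and}\quad b^L+s_l\le q_{\theta_t}\le b^H+s_l\quad\text{on }K .
\end{align*}
The subsets of $K$ on which $s_1$ and $s_2$ are nonzero have volume at most $Ct^d$ and $Ct^{d/\beta}$ respectively.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction.} Choose faces $F_0\subset F_1\subset\cdots\subset F_d=K$ with $\dim F_k=k$, and put $F_{-1}=\emptyset$ and $F_{d+1}=K$. For $0\le k\le d$, choose a vertex $z_k\in F_k\setminus F_{k-1}$. Let $\ell_k$ be an affine function that is nonnegative on $K$ and has zero set $F_k$ in $K$, with $\ell_{-1}=1$ and $\ell_0(z_1)=1$. Checking at the vertices shows that, on $K$,
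\begin{align}\label{ells}
\ell_i\le C\ell_k\quad\text{for }i\ge k,\qquad \|x-z_0\|\le C\ell_0(x).
\end{align}
Put $y_{-1}=z_0$, and put $y_k=z_k$ for $k\ge1$. Put $y_0=z_0$ if $\delta=0$ and $y_0=(z_0+z_1)/2$ if $\delta>0$. Define
\begin{align*}
&\phi_{-1}=\ell_0,\qquad \phi_k(x)=\|x-y_k\|^\beta+\ell_{k+1}(x)\quad(0\le k\le d),\\
&b^H=\lambda\prod_{k\text{ odd}}\phi_k,\qquad b^L=-\lambda\prod_{k\text{ even}}\phi_k,
\end{align*}
where $k$ runs from $-1$ to $d$. The required bounds and smoothness hold for small $\lambda>0$, after multiplying by a cutoff function outside of $K$. On $K$, $\phi_k$ vanishes exactly at $y_k$, and these points are distinct within each product. Hence, for some $c_1>0$,
\begin{align}\label{mins}
c_1\min_{k\text{ odd}}\phi_k\le b^H\le C\min_{k\text{ odd}}\phi_k,\qquad
c_1\min_{k\text{ even}}\phi_k\le-b^L\le C\min_{k\text{ even}}\phi_k .
\end{align}
With the choice of $y_0$ for $\delta>0$, the products have no common zero, so $b^H-b^L\ge\delta$ if $\delta$ is small.

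\emph{Part (i).} Let $q$ be affine and between the bounds. By (\ref{mins}), $(-1)^kq\ge-C\phi_k$ for every $k$, and in particular $(-1)^kq(y_k)\ge0$. If $\delta=0$, the cases $k=-1,0$ give $q=0$ on $F_0$. If $\delta>0$, the cases $k=-1,0,1$ give $q=0$ on $F_1$. Now suppose that $q=0$ on $F_k$, where $k<d$ and $y_k=z_k$. On the segment from $z_k$ to $z_{k+1}$ we have $(-1)^kq(x)\ge-C\|x-z_k\|^\beta$. Since $\beta>1$, this forces $(-1)^kq(z_{k+1})\ge0$. The reverse inequality was noted above, so $q(z_{k+1})=0$ and $q=0$ on $F_{k+1}$. By induction, $q=0$.

\emph{The alternative $\theta_t$.} Let $t_0=t$ and $t_{k+1}=c_0t_k^\gamma$ for $0\le k\le d$, except that $t_1=4t/3$ if $\delta>0$. The constant $c_0$ is chosen below. For small $t$ the $t_k$ are increasing in $k$, and they all tend to zero with $t$. Define $\theta_t$ by
\begin{align*}
q_{\theta_t}=q=\sum_{i=0}^d(-1)^it_i\ell_{i-1}.
\end{align*}
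For $0\le k\le d$, the ratio $(-1)^kq(y_k)/t_k$ tends to $\ell_{k-1}(z_k)>0$ as $t\to0$. The only exceptions are $k=0$ and $k=1$ when $\delta>0$, where the ratio equals $1/3$ and $1/4$. Thus $(-1)^kq(y_k)\ge c_2t_k$ for small $t$, with $c_2$ not depending on $c_0$. The case $k=d$ gives $\|\theta_t\|\ge ct_d\ge ct^{\gamma^{\kappa_\delta}}$. Since $\theta_t\to0$, it lies in $\Theta$ for small $t$.

The terms of $q$ with $i\le k+1$ have gradients of order $t_{k+1}$. By (\ref{ells}), the other terms are bounded by a multiple of $t_d\ell_{k+1}$, which vanishes at $y_k$. Thus, with $C_1$ not depending on $c_0$,
\begin{align*}
(-1)^kq(x)\ge c_2t_k-C_1t_{k+1}\|x-y_k\|-C_1t_d\ell_{k+1}(x).
\end{align*}
Young's inequality gives $C_1t_{k+1}\|x-y_k\|\le c_1\|x-y_k\|^\beta+C_2t_{k+1}^{1/\gamma}$. Choose $c_0$ so that $C_2c_0^{1/\gamma}\le c_2$. For small $t$, we have $t_{k+1}\le c_0t_k^\gamma$ for every $k$, and $C_1t_d\le c_1$. Therefore $(-1)^kq\ge-c_1\phi_k$ on $K$ for $0\le k\le d$. In addition, $q\le t+Ct_d\ell_0\le t+c_1\ell_0/2$. Let $U=\{x\in K\mid\ell_0(x)<2t/c_1\}$, which lies within $Ct$ of $z_0$ by (\ref{ells}). From (\ref{mins}),
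\begin{align}\label{almost}
q\ge b^L\text{ on }K,\qquad q\le b^H\text{ on }K\setminus U,\qquad q\le2t\text{ on }U .
\end{align}

\emph{The shifts.} Let $s_1=(q-b^H)_+$ on $K$. Then $q-s_1=q\wedge b^H$ is between the bounds. The other claims about $s_1$ follow from (\ref{almost}) and $\theta_t\to0$.

Let $\chi$ be smooth with values in $[0,1]$, equal to one on the ball of radius $1/2$ and zero outside of the unit ball. For $R\ge1$, put $h=Rt^{1/\beta}$, $\chi_h(x)=\chi((x-z_0)/h)$ and $s_2=(t_0-t_1\ell_0)\chi_h$. As a function of $(x-z_0)/h$, $s_2$ and its first two derivatives are bounded by $C(t_0+t_1h)\le CRt$. So $s_2$ satisfies (\ref{holder}) with constant $CRth^{-\beta}=CR^{1-\beta}$. Fixing $R$ large gives $s_2\in\Hol(\beta,\Lambda/2)$ for small $t$, along with the bounds on its size and support. Finally,
\begin{align*}
q-s_2=(1-\chi_h)q+\chi_h\tilde q,\qquad \tilde q=\sum_{i=2}^d(-1)^it_i\ell_{i-1}.
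\end{align*}
Where $\chi_h<1$, $x$ is outside of $U$ for small $t$, so $q$ is between the bounds. Where $\chi_h>0$, $x$ is near $z_0$, so $\phi_k\ge c\ell_1$ for every $k$. Since $|\tilde q|\le Ct_d\ell_1$, $\tilde q$ is between the bounds there for small $t$. Hence $q-s_2$ is between the bounds on $K$.
\end{proof}

\subsection{Curved Supports}\label{curveapp}

I use the following facts about semialgebraic sets \citep[Sections 2.8 and 9.1]{bcr}. A compact semialgebraic set is a finite disjoint union of connected analytic semialgebraic manifolds, called strata, such that the closure of each stratum consists of that stratum and strata of lower dimension. The boundary of a semialgebraic subset of $\R^k$ has dimension below $k$. Call a stratum flat if its affine hull has the same dimension as it does. By analyticity, an affine function that vanishes on a nonempty open part of a stratum vanishes on all of it.

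\begin{lemma}\label{curvelem}
Suppose that $\mathcal{X}$ is compact and semialgebraic and is not a finite union of polytopes. Then there are a set $Z\subseteq\mathcal{X}$, a point $x_0\in Z$, a smooth function $g$ and an affine function $q$ such that
(i) $g\ge0$ on $\mathcal{X}$ and $g=0$ on $Z$,
(ii) $|q(x)|\le C[g(x)+\|x-x_0\|^2]$ on $\mathcal{X}$, and
(iii) every neighborhood of $x_0$ contains a point of $Z$ at which $q\ne0$.
\end{lemma}

\begin{proof}
Call a stratum of $\mathcal{X}$ maximal if it is not in the closure of another. The maximal strata are open in $\mathcal{X}$, and their closures cover $\mathcal{X}$. Suppose that one of them, $Z$, is not flat. Take any $x_0\in Z$ and $g=0$, and let $q$ vanish on the affine tangent space to $Z$ at $x_0$ but not on all of $Z$. Since $\mathcal{X}$ and $Z$ coincide near $x_0$, (i)--(iii) hold.

Now suppose that all maximal strata are flat. For each of their affine hulls $H$, let $R_H$ be the closure of the interior of $\mathcal{X}\cap H$ relative to $H$. The sets $R_H$ cover $\mathcal{X}$, so at least one is not a finite union of polytopes. Among these, choose one for which $k=\dim H$ is largest. Interiors and boundaries below are relative to $H$.

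The boundary of $R_H$ has a stratum $Y$ of dimension $k-1$ that is not flat. Otherwise, the boundary would be covered by finitely many hyperplanes of $H$ and a closed semialgebraic set of dimension at most $k-2$. Such a set does not disconnect the open chambers formed by the hyperplanes. Each chamber would then be contained in $R_H$ or disjoint from its interior, and $R_H$ would be a finite union of bounded closed chambers.

The affine hull of $Y$ is $H$, so $Y$ meets each proper affine subspace of $H$ in a nowhere dense subset of $Y$. Consider another hull $H'$. If $H'$ does not contain $H$, then $R_{H'}\cap H$ lies in a proper affine subspace of $H$. If $H'$ strictly contains $H$, then $R_{H'}\cap H$ is a finite union of polytopes by the choice of $k$. Their interiors lie in the interior of $R_H$ and so miss $Y$, and their boundaries lie in finitely many hyperplanes of $H$. We can therefore choose $x_0\in Y$ outside of every $R_{H'}$ with $H'\ne H$.

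Near $x_0$, $\mathcal{X}$ coincides with $R_H$, and the boundary of $R_H$ coincides with $Y$. Since $R_H$ is the closure of its interior, it occupies exactly one side of $Y$. Thus, on a ball around $x_0$, $\mathcal{X}=\{x\in H\mid g_0(x)\ge0\}$ and $Y=\{x\in H\mid g_0(x)=0\}$, for a smooth $g_0$ with nonzero gradient along $H$. Let $Z$ be the part of $Y$ in this ball. Let $g$ be $g_0$ times a nonnegative cutoff function that is supported in the ball and equals one near $x_0$. Let $q$ be the first order Taylor polynomial of $g_0$ at $x_0$. Then (i) and (ii) hold. Part (iii) holds because $q$ is not identically zero on $H$, the affine hull of $Y$.
\end{proof}

\subsection{Proofs}\label{proofs}

I use three standard probability bounds. By Hoeffding's inequality, a sum of $N$ independent variables in $[-1,1]$ exceeds its mean by more than $x\sqrt N$ with probability at most $e^{-x^2/2}$. Every simplex is an intersection of at most $d_X+2$ closed half spaces, so by Sauer's lemma $\mathcal{G}$ picks out at most $(n+1)^V$ subsets of $n$ points. Finally, writing $P(G)$ for $P(X_i\in G)$, the inequality of \citet{ast} gives
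\begin{align*}
P\Big(P(G)-N(G)/n>x\sqrt{P(G)}\text{ for some }G\in\mathcal{G}\Big)\le4(2n+1)^Ve^{-nx^2/4}.
\end{align*}
Hence, with probability approaching one uniformly in $P$,
\begin{align}\label{counts}
N(G)\ge nP(G)/2\quad\text{for all }G\in\mathcal{G}\text{ with }P(G)\ge C(\log n)/n .
\end{align}

\begin{proof}[Proof of Theorem \ref{covthm}]
We may assume that $\Theta_0(P)$ is nonempty. Let $\theta^1,\theta^2,\ldots$ be dense in it, and put $t_{jk}(x)=\max_{l\le k}A_j(x)'\theta^l$. The variable $\rho_j(W_i,t_{jk}(X_i))$ equals $m_j(W_i,\theta^l)$ for an index $l$ determined by $X_i$, so its conditional mean is nonnegative. As $k\to\infty$, $t_{jk}(x)$ increases to $t_j(x)=\sup_{\theta\in\Theta_0(P)}A_j(x)'\theta$. By left continuity and bounded convergence, $\xi_{ij}=\rho_j(W_i,t_j(X_i))$ has a nonnegative conditional mean. By monotonicity, $m_j(W_i,\theta)\ge\xi_{ij}$ for all $\theta\in\Theta_0(P)$.

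Condition on $X_1,\ldots,X_n$. By Hoeffding's inequality and a union bound, the probability that $\sum_i\xi_{ij}I(X_i\in G)<-c_n(\alpha)\sqrt{N(G)}$ for some $j$ and $G\in\mathcal{G}$ is at most $\alpha/2$. The same holds for $\mathcal{G}_n^*$ with $c^*(\alpha)$. Outside of these two events, $\Theta_0(P)\subseteq\mathcal{C}_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ebthm}]
Dividing $\theta$ and the $b_\iota$ by $\Lambda$ reduces the claim to the case $\Lambda=1$. Let $\theta_0$ be the projection of $\theta$ on the closed convex set $S$, and let $u=\theta-\theta_0$. If $\theta_0+u^*/2\in S$, then $u'u^*\le0$, so $\|u\|^2\le u'(u-u^*)$. Thus
\begin{align}\label{obtuse}
\dist(\theta,S)=\|u\|\le\|u-u^*\|\quad\text{whenever }\theta_0+u^*/2\in S .
\end{align}
Lemma \ref{desclem} with $E=\emptyset$ gives such a $u^*$ with $\|u-u^*\|\le C\psi_\kappa(v(\theta))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
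Apply Theorem \ref{ebthm} with one index for each pair of a moment and a cell, and one for each inequality defining $\Theta$. The polytopes for the latter indices are points, so they do not affect $\kappa$. Since $v$ is bounded on $\Theta$ uniformly in $P$, (\ref{introbound}) follows.

Let $v=v(\theta)>0$ be attained by moment $j$ at a point $x$ of the cell $K$. The slacks are uniformly Lipschitz on each cell, so $r_j(\theta,\cdot)\le-v/2$ on $x+cv(K-x)\subseteq K$. This set has probability at least $cv^d$, and the conditional mean of $m_j$ on it is at most $-\eta[\eta\wedge(v/2)]\le-cv$. The criterion in part (i) is therefore at least $cv^{d+2}$, and (\ref{introbound}) gives the claim.

For part (ii), $\Theta^*(b)$ is the solution set in $\Theta$ of the system with right hand sides $b_j+\min_\Theta v$. Each point of $\Theta^*(\tilde b)$ violates this system by at most $2\|b-\tilde b\|_\infty\le4\Lambda$. Apply Theorem \ref{ebthm}, and then exchange $b$ and $\tilde b$.
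\end{proof}

\begin{proof}[Proof of Theorem \ref{ratethm}]
Write $h=h_n$ and $a=B_0h$, where $B_0$ is a large constant. Take $n$ large enough that $a\le\eta$ and $h\le1/2$. The variables $\zeta_{ij}=\rho_j(W_i,b_j(X_i)+a)$ have conditional mean at most $-\eta a$. As in the proof of Theorem \ref{covthm}, with probability at least $1-\varepsilon$, for all $j$,
\begin{align}\label{noise}
\sum_i\zeta_{ij}I(X_i\in G)\le-\eta aN(G)+\sqrt{N(G)}\cdot
\begin{cases}c_n(\varepsilon)&\text{for all }G\in\mathcal{G},\\ c^*(\varepsilon)&\text{for all }G\in\mathcal{G}_n^*.\end{cases}
\end{align}
Each corner set has probability at least $\eta h^d$, and $nh^d=h^{-2}\to\infty$. So, with probability approaching one uniformly in $P$, (\ref{counts}) holds and $N(G)\ge\eta h^{-2}/2$ for all $G\in\mathcal{G}_n^*$. I show that, on these events, every $\theta\in\Theta$ with $v(\theta)>2a$ is rejected.

Let $v(\theta)$ be attained by moment $j$ at a point $x$ of the cell $K$. On any set where $r_j(\theta,\cdot)\le-a$, we have $m_j(W_i,\theta)\le\zeta_{ij}$, so (\ref{noise}) bounds the statistic from below.

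Suppose first that $x$ is a vertex of $K$. On the corner set at $x$, $r_j(\theta,\cdot)\le-2a+Ch\le-a$ if $B_0$ is large. Thus
\begin{align*}
T_n(\theta,\mathcal{G}_n^*)\ge\eta B_0\sqrt{\eta/2}-c^*(\varepsilon),
\end{align*}
which exceeds $c^*(\alpha)$ for large $B_0$.

Otherwise, $x$ is in the relative interior of a face with at least two vertices. One of them, $z$, has $\|z-x\|\ge c$, and the derivative of $r_j(\theta,\cdot)$ at $x$ in the direction $z-x$ is zero. Consider
\begin{align*}
\{(1-h)[x+t(z-x)]+hy\mid0\le t\le h^{1/\beta},\ y\in K\}\subseteq K .
\end{align*}
By (\ref{holder}) and the Lipschitz bound, $r_j(\theta,\cdot)\le-2a+Ch\le-a$ on this set. The set is the sum of $hK$ and a segment of length at least $ch^{1/\beta}$. With $k=\dim K$, it therefore contains a simplex $G$ with $P(G)\ge ch^{k-1+1/\beta}\ge ch^{d-\gamma}$. By (\ref{counts}) and (\ref{noise}),
\begin{align*}
T_n(\theta,\mathcal{G})\ge c\,a\sqrt{nh^{d-\gamma}}-c_n(\varepsilon)=cB_0h^{-\gamma/2}-c_n(\varepsilon),
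\end{align*}
which exceeds $c_n(\alpha)$ for large $n$. This proves the first claim. The second follows from the first, (\ref{introbound}) and Theorem \ref{covthm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{intthm}]
Only the error bound for $\delta>0$ needs proof. The solution set $S$ of (\ref{intreg}) is contained in $\Theta$, so $S=\Theta_0(P)$. Let $\varepsilon=v(\theta)$. Since $\Theta$ is bounded, we may assume that $0<\varepsilon\le\delta/8\le1$. Let $\theta_0$ be the projection of $\theta$ on $S$ and let $u=\theta-\theta_0$. Let $u_+$ and $u_-$ be $u$ with its intercept raised and lowered by $\varepsilon$, so that $v(\theta_0+u_\pm)\le2\varepsilon$. If either of the points $\theta_0+u_\pm/2$ is in $S$, then $\|u\|\le\varepsilon$ by (\ref{obtuse}). Suppose that neither is.

Both $\theta_0$ and $\theta_0+u_+$ satisfy the lower inequalities, so their midpoint must violate an upper one. Likewise, $\theta_0+u_-/2$ violates a lower one. For $j=1,2$, Lemma \ref{midlem} gives a face $F_j$ and a point $x_j\in F_j$ with
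\begin{align*}
r_j(\theta_0,x_j)<2\varepsilon,\qquad|q_u(x_j)|\le5\varepsilon,\qquad|q_u|\le C\varepsilon^\gamma\text{ on }F_j .
\end{align*}
The slacks are uniformly Lipschitz and $r_1+r_2\ge\delta$, so $\|x_1-x_2\|\ge c$.

Let $E$ contain the vectors $(1,z')'$ for the vertices $z$ of $F_1$ and $F_2$. Then $k(E)=d-l$, where $l\ge1$ is the dimension of the affine hull of $F_1\cup F_2$. If $l=1$, both faces lie on the line through $x_1$ and $x_2$, so $|q_u|\le C\varepsilon$ on them. By (\ref{proj}), $\|\Pi_Eu\|\le C\varepsilon$ if $l=1$, and $\|\Pi_Eu\|\le C\varepsilon^\gamma$ if $l\ge2$. In either case, Lemma \ref{desclem} applied to $u-\Pi_Eu$ gives a $u^*$ with $\theta_0+u^*/2\in S$ and $\|u-u^*\|\le C\varepsilon^{\gamma^{d-1}}$. The result follows from (\ref{obtuse}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lbthm}]
Take $b^L$ and $b^H$ from Lemma \ref{lflem}. For a function $s$ with $|s|\le1$, define $P_s$ as follows. Let $X_i$ be uniform on $K$, let $U_i\in\{-1,1\}$ have conditional mean $s(X_i)$, and put $W_i^L=b^L(X_i)+U_i$ and $W_i^H=b^H(X_i)+U_i$. Then $P_0\in\mathcal{P}_\delta$ and $\Theta_0(P_0)=\{0\}$. The likelihood ratio of $P_s$ to $P_0$ is $1+U_is(X_i)$. By the Cauchy-Schwarz inequality, the total variation distance between the two sampling distributions is at most
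\begin{align}\label{tv}
\tfrac12\left\{[1+Es(X_i)^2]^n-1\right\}^{1/2}.
\end{align}
With $s=s_1$, we have $P_s\in\mathcal{Q}$, $\theta_t\in\Theta_0(P_s)$ and $Es(X_i)^2\le Ct^{d+2}$. If $t$ is a small enough multiple of $n^{-1/(d+2)}$, (\ref{tv}) is at most $\varepsilon$. By (\ref{im}), $\liminf_nP_0(\theta_t\in\mathcal{D}_n)\ge1-\alpha-\varepsilon$. The lower bound on $\|\theta_t\|$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mmthm}]
For the lower bound, use $P_s$ from the last proof with $s=s_2$. The shift does not change the gap between the bounds, so $P_s\in\mathcal{P}_\delta$. Also $Es(X_i)^2\le Ct^{2+d/\beta}$. If $t$ is a small enough multiple of $n^{-\beta/(2\beta+d)}$, (\ref{tv}) is at most $1/3$. The identified sets under $P_0$ and $P_s$ are at least $\|\theta_t\|\ge cn^{-e}$ apart. For any estimator, the probabilities under $P_0$ and $P_s$ of an error of at least half this size therefore sum to at least $2/3$.

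For the upper bound, Hoeffding's inequality and a union bound show that the true $(b^L,b^H)$ satisfies (\ref{resid}) with probability at least $1-\alpha$. Suppose that this event and (\ref{counts}) hold. Then $\Theta_0(P)\subseteq\tilde{\mathcal{C}}_n$. Let $f^k\in\Hol(\beta,\Lambda)$ satisfy (\ref{resid}), and put $f=f^k-b^k$ and $a=\max_K|f|\le2\Lambda$. Suppose that $f(x)=a>0$, the other sign being symmetric.

Choose $\tau=ca^{1/\beta}\le1$ so that the error in the first order Taylor expansion of $f$ at $x$ is at most $a/4$ on $x+\tau(K-x)$. Since $f\ge-a$ on $K$, we have $\tau\nabla f(x)'(y-x)\ge-9a/4$ for all $y\in K$. It follows that $f\ge a/2$ on $x+(\tau/9)(K-x)$, which contains a simplex $G$ with $P(G)\ge ca^{d/\beta}$. Applying (\ref{resid}) to $f^k$ and $b^k$ gives $a^2N(G)\le64c_n(\alpha)^2$. Together with (\ref{counts}) and $a\le2\Lambda$, this gives $a^{2+d/\beta}\le C(\log n)/n$. So every $\theta\in\tilde{\mathcal{C}}_n$ has $v(\theta)\le C[(\log n)/n]^{\beta/(2\beta+d)}$, and Theorem \ref{intthm} applies.
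\end{proof}

\begin{proof}[Proof of Theorem \ref{iffthm}]
Under (a) or (b), use the estimator $\{\theta\in\Theta\mid T_n(\theta,\mathcal{G})\le c_n(1/n)\}$. It contains $\Theta_0(P)$ with probability at least $1-1/n$. Fix a small $a>0$. If $v(\theta)>2a$, then by equicontinuity some slack is at most $-a$ on the intersection of $\mathcal{X}$ with a simplex that contains a ball of fixed radius centered in $\mathcal{X}$. By compactness, $\mu$ gives all such balls probability bounded away from zero. The bound (\ref{noise}) for $\mathcal{G}$ does not use Assumption \ref{class}(ii). Applied with $\varepsilon=1/n$ and combined with (\ref{counts}), it shows that all such $\theta$ are rejected with probability approaching one uniformly in $P$. Since $a$ is arbitrary, Theorem \ref{ebthm} gives uniform consistency. Under (a) the cells are points, so that theorem places no condition on the bounds.

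Now suppose that neither (a) nor (b) holds. If $\beta>1$, take $Z$, $x_0$, $g$ and $q$ from Lemma \ref{curvelem}, and put $l=2$. If $\beta\le1$, put $Z=\mathcal{X}$, $g=0$ and $l=1$. In this case, let $x_0$ be an accumulation point of $\mathcal{X}$, and let $q$ be a coordinate of $x-x_0$ for which part (iii) of that lemma holds. In both cases, define
\begin{align*}
f_\varepsilon(x)=\lambda\left[g(x)+(\|x-x_0\|-\varepsilon)_+^l\right],\qquad0\le\varepsilon\le1 .
\end{align*}
The distance to a ball is Lipschitz with constant one, and its square has a gradient that is Lipschitz with constant two. So, for a small $\lambda>0$ not depending on $\varepsilon$, the restriction of $f_\varepsilon$ to $\mathcal{X}$ is in $\Hol(\beta,\Lambda)$ and takes values in $[0,1]$. Under $P_\varepsilon$, let $X_i\sim\mu$ and let $W_i^H=-W_i^L$ be Bernoulli with mean $f_\varepsilon(X_i)$. The identified set contains zero, so $P_\varepsilon\in\mathcal{P}(\mu,\beta)$.

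Let $\mathcal{N}$ be the linear subspace of all $\theta$ for which $q_\theta$ vanishes on $Z$ in some neighborhood of $x_0$. For $\varepsilon>0$, $f_\varepsilon$ vanishes on $Z$ near $x_0$, so $\Theta_0(P_\varepsilon)\subseteq\mathcal{N}$. On the other hand, $|q|\le Cf_0$ on $\mathcal{X}$. Thus $\Theta_0(P_0)$ contains a small positive multiple of the coefficient vector of $q$, which is not in $\mathcal{N}$. Hence $d_H(\Theta_0(P_0),\Theta_0(P_\varepsilon))\ge2c$ for all $\varepsilon>0$. For fixed $n$, the total variation distance between the two sampling distributions is at most $n\|f_0-f_\varepsilon\|_\infty$, which tends to zero with $\varepsilon$. The two probabilities of an error of at least $c$ therefore sum to at least $1-o(1)$ as $\varepsilon\to0$.
\end{proof}

\end{document}
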